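\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\VE}{\overline{\mathrm{VE}}}
\newcommand{\Blind}{\mathrm{Blind}}
\newcommand{\Orient}{\mathrm{Orient}}

\title{The Guessing Floor of RotationalEval:\\ A Minimax Analysis of Multiple-Choice Design under Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RotationalEval (RE) credits a multiple-choice question only if a model answers it correctly in all $m$ rotated views of an image. With $k$ options, uniform guessing passes with probability $k^{-m}$, but an ungrounded model need not guess uniformly. We ask how low the best choice of options can push the score of the best \emph{blind guesser}, a randomized rule that sees only the options of the current view. The answer depends on the number $d$ of values that the correct answer takes under rotation. For an unlimited supply of candidate answers, we determine this floor exactly when $k\le 2d$ or $d$ divides $k$, which includes every format with at most four options. For every other fixed $k$ and $d$, we determine it up to a relative error exponentially small in $m$. With four views and four options, the floor is $1/13$, $1/80$ and $1/256$ for $d=1,2,4$. If the guesser also knows the orientation of its view, the floor is $1/(m(k-1)+1)$ for every $d$. Finally, when $k=d$, only one choice of options holds blind guessers to $k^{-m}$, and it lets an oriented guesser score at least $1/k$.
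\end{abstract}

\section{Introduction}

Vision Language Models (VLMs) can often answer a multiple-choice question without using the image. A common defense is to ask several versions of the question and require every answer to be right. For aerial images, TDBench~\citep{hou2025} obtains the versions by rotating the scene through multiples of $90^\circ$. Its score, RotationalEval (RE), rests on the premise that an ungrounded guess rarely survives four rotations. For uniform guesses among four options, the survival rate is $1/256$.

An ungrounded model can do better by having stable preferences. Suppose that the question asks for the color of a roof, and that the model ranks the colors arbitrarily and always picks its favorite among those offered. If the four views have the same options, a random ranking passes with probability $1/4$. New distractors in each view help, but the four views contain at most $13$ colors, so the ranking still passes with probability at least $1/13$.

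The problem is less obvious when the answer rotates with the image, as a position or a heading does. A preference for one answer now hurts in the other views. The guesser can prefer a whole orbit of answers instead, and it can exploit the way the options split into orbits. The benchmark designer can respond by varying that split and correlating it across views. This leads to our question: \emph{what is the lowest chance level that any choice of options can give RE?} We call it the guessing floor. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item \textbf{The Floor for Blind Guessers.} For $m$ views, $k$ options and an unlimited supply of answer orbits of size $d$, we find the floor exactly when $k\le2d$ or $d\mid k$, and asymptotically in $m$ otherwise (Theorem~\ref{thm:blind}). The lower bounds hold on every item of every benchmark. The upper bounds come from explicit designs.

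\item \textbf{The Floor for Oriented Guessers.} If a guesser can tell how its view is rotated, the floor is $1/(m(k-1)+1)$ for every $d$ (Theorem~\ref{thm:orient}). It then decays like $1/m$ instead of exponentially.

\item \textbf{A Conflict between the Two.} When $k=d$, the baseline $k^{-m}$ is valid against all blind guessers only if the options are exactly the rotations of the correct answer. That design concedes $1/k$ to an oriented guesser. We determine the order of the trade-off near this point (Theorem~\ref{thm:conflict}).
\end{itemize}

\section{Related Works}

\subsection{All-Correct Evaluation}
CircularEval~\citep{liu2024} requires a correct answer under every cyclic shift of the options. Winoground~\citep{thrush2022} and NaturalBench~\citep{li2024} score groups of related image--text pairs. Dependence within a group is known to affect the chance level, which is $1/6$ for the Winoground group score. \citet{eltahir2026} lower the all-correct floor by pooling options across questions. These chance levels are computed for a specified random guesser in a fixed format. We optimize over both the guesser and the options.

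\subsection{Blind Solutions and the Limits of Consistency}
Language models can beat chance from the options alone~\citep{balepur2024a}, and their successes can persist across reshuffled options~\citep{ovcharov2026}. Reusing one option set with different correct answers is an established remedy~\citep{balepur2024b,li2024}, and our first design below is an instance of it. \citet{khanbayov2026} show that a systematic misreading escapes a label-free consistency test exactly when it commutes with the transformation. Their result says which errors are invisible. Ours says how much score a guesser can collect against ground truth, whatever the options are.

\subsection{Correlated Sampling and Auctions}
The ranking guesser above is MinHash~\citep{broder1997}. \citet{bavarian2020} prove that it is optimal for two players who hold independent random sets and must name a common element. The case $d=1$ of our problem is a many-player analogue. It follows from MinHash and a standard consequence of the feasibility condition for symmetric auctions~\citep{matthews1984,border1991}, as does Theorem~\ref{thm:orient}, and we claim no new technique for these two statements.

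The new mathematics concerns $d\ge2$. Here the players must name \emph{different} translates of a hidden element, and none knows which translate is its own. Ranking the answers no longer suffices. Our guesser combines geometrically rounded priorities with a rounding step in the style of \citet{ageev2004}, and the matching upper bound for $d<k<2d$ comes from a tournament argument.

\section{Design of the Option Sets}\label{sec:design}

We first define the guessing problem and then describe three ways to choose the options.

\subsection{Benchmarks and Guessers}
A finite group $\Phi$ of order $m\ge2$ acts on an infinite set $\Omega$ of candidate answers, and every orbit has size $d$. For the four rotations of TDBench, colors and counts have $d=1$, undirected axes have $d=2$, and directions and off-center positions have $d=4$.

Fix $k\ge2$ and call a $k$-element subset of $\Omega$ a \emph{menu}. An \emph{item} consists of an answer $y\in\Omega$ and, for each view $\phi\in\Phi$, a menu $M_\phi$ containing that view's correct answer $\phi y$. A \emph{benchmark} $\D$ is a finitely supported distribution on items. The menus may depend on $y$ and on each other in any way. The question text is held fixed.

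\paragraph{Blind Guessers}
A blind guesser $f$ assigns a probability distribution $f(\cdot\mid M)$ on $M$ to every menu $M$. It answers each view separately, with independent coins. Its score and the resulting chance level are
\[
\RE(f)=\E_{\D}\prod_{\phi\in\Phi}f(\phi y\mid M_\phi),\qquad \Blind(\D)=\max_f\RE(f).
\]
A random seed shared by the views does not raise the maximum, since it can be fixed at its best value. The \emph{guessing floor} is $c=\inf_{\D}\Blind(\D)$.

\paragraph{Oriented Guessers}
An oriented guesser may use a different rule $f_\phi$ in each view, and $\Orient(\D)$ denotes the best score of such a guesser. This models a system that reads the orientation from an irrelevant cue, such as a shadow, but learns nothing about the object in question.

\subsection{Three Constructions}
Let $y$ have any finitely supported distribution. Write $A=\Phi y$ for its orbit, $\pi$ for the law of $A$, and $\delta=\sum_A\pi(A)^2$. Write
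\[
k=qd+s,\qquad 0\le s<d.
\]
Draws made within a view are independent of those in other views. If the same orbit is drawn twice for one menu, counting $A$ as a draw, we call this a \emph{collision} and use any menu containing the correct answer.

\paragraph{Single-Orbit Design ($k\le d$)}
Each view shows a uniformly random $k$-subset of $A$ that contains the correct answer.

\paragraph{Whole-Orbit Design ($k\ge d$)}
Each view shows all of $A$, all of $q-1$ further orbits drawn independently from $\pi$, and $s$ fixed filler options from orbits outside the support of $\pi$.

\paragraph{Split-Orbit Design ($d<k<2d$)}
Here $s=k-d$. Once per item, draw $a\in\{0,\dots,m\}$ with probability $d^as^{m-a}/H$, where
\[
H=\sum_{a=0}^m d^as^{m-a},
\]
and then draw a uniformly random set $T$ of $a$ views. Each view draws its own orbit $A'\sim\pi$. A view in $T$ shows all of $A$ and a uniform $s$-subset of $A'$. A view outside $T$ shows all of $A'$ and a uniform $s$-subset of $A$ that contains the correct answer.

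\section{Results}

All proofs are in the appendices.

\subsection{The Floor for Blind Guessers}

\begin{theorem}[Guessing floor]\label{thm:blind}
In the setting of Section~\ref{sec:design}, with the convention $0^0=1$,
\begin{equation}\label{eq:exact}
\frac1c=\begin{cases}
k^m & \text{if } k\le d,\\[2pt]
\sum_{a=0}^m d^a(k-d)^{m-a} & \text{if } d\le k\le 2d,\\[2pt]
d^m\bigl(m(k/d-1)+1\bigr) & \text{if } d\mid k.
\end{cases}
\end{equation}
For every $k\ge d$, with $L=m(q-1)+1$ and $\tau=(s/d)^{1/q}$,
\begin{equation}\label{eq:general}
\frac{1-\tau^{L}}{1-\tau^{L+m}}\cdot\frac1{d^mL}\;\le\;c\;\le\;\frac1{d^mL}.
\end{equation}
Each lower bound on $c$ is met on every item, in expectation over a seed, by a guesser that does not depend on the benchmark. For any distribution of $y$, each upper bound on $c$ is met up to an additive $mk^2\delta$ by one of the three designs.
\end{theorem}

\begin{table}[h]
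\centering
\caption{Exact guessing floors for four rotations. TDBench uses two to four options.}
\label{tab:floor}
\begin{tabular}{lcccc}
\toprule
Guesser & $k=2$ & $k=3$ & $k=4$ & $k=8$\\
\midrule
Uniform & $1/16$ & $1/81$ & $1/256$ & $1/4096$\\
Best blind, $d=4$ & $1/16$ & $1/81$ & $1/256$ & $1/1280$\\
Best blind, $d=2$ & $1/16$ & $1/31$ & $1/80$ & $1/208$\\
Best blind, $d=1$ & $1/5$ & $1/9$ & $1/13$ & $1/29$\\
Best oriented, any $d$ & $1/5$ & $1/9$ & $1/13$ & $1/29$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{More Views vs.\ More Options}
Table~\ref{tab:floor} lists the values for $m=4$. For fixed $k$ and $d$, as $m\to\infty$, the theorem gives three regimes:
\[
c=k^{-m}\quad(k\le d),\qquad
c\sim\Bigl(2-\frac kd\Bigr)d^{-m}\quad(d<k<2d),\qquad
c\sim\frac{d^{-m}}{m(q-1)}\quad(k\ge2d).
\]
The base of the exponential decay is therefore $\min(k,d)$. Options beyond the orbit size gain only a constant factor until there is room for a second whole orbit. After that they gain a factor linear in $m$.

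\paragraph{The Guesser}
For $k>d$, the lower bound gives each orbit a random priority in $(0,1)$. An orbit that is shown whole bids its priority. An orbit that is shown in part bids its priority rounded down to a power of $\tau$. The guesser answers uniformly within the orbit that bids highest. The rounding offsets the advantage that an option gains from sharing its orbit with fewer other options. Menus that split into orbits in some other way are reduced to this case at random.

\subsection{Beyond Blindness: Guessers That Know the Orientation}

\begin{theorem}[Oriented floor]\label{thm:orient}
For every $d$,
\[
\inf_{\D}\Orient(\D)=\frac1{m(k-1)+1}.
\]
The lower bound holds even if the guesser learns the orientation only up to an unknown offset common to the views of an item.
\end{theorem}

A designer would like to approach both floors with one benchmark. When $k=d$, as for four directions and four options, this is impossible. Define
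\[
\Psi(t)=\inf\bigl\{\Orient(\D):\ \Blind(\D)\le k^{-m}+t\bigr\}.
\]

\begin{theorem}[Uniqueness and trade-off]\label{thm:conflict}
Let $k=d$. There is $\kappa=\kappa(m,k)>0$ with the following property. If $\alpha$ is the probability under $\D$ that some menu of the item differs from $\Phi y$, then
\[
\Blind(\D)\ge k^{-m}+\kappa\alpha^2,\qquad \Orient(\D)\ge\frac{1-\alpha}{k}.
\]
In particular, $\Blind(\D)=k^{-m}$ if and only if $\alpha=0$. Moreover, $\Psi(0)=1/k$ and
\[
\Psi(t)=\frac1k-\Theta(\sqrt t)\qquad\text{as }t\downarrow0,
\]
with positive constants that depend only on $m$ and $k$.
\end{theorem}

\section{Case Studies}

We apply the results to three kinds of aerial question, with $m=4$ throughout.

\subsection{Case Study 1: Invariant Answers and Adjusted Accuracy}
For rotation-invariant tasks such as object presence and attribute recognition, TDBench keeps the same options in all views~\citep[Section~3.4]{hou2025}. A random ranking passes such an item with probability $1/k$. Some fixed ranking therefore scores $v\ge1/4$ on these tasks. Shuffling the options does not affect it.

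TDBench also fits a known fraction $\theta$, an accuracy $r$ on known questions, and an accuracy $g<r$ on the others. They are determined from RE, the mean accuracy $\VE$ and the all-wrong rate MA by
\[
\RE=\theta r^4+(1-\theta)g^4,\quad \VE=\theta r+(1-\theta)g,\quad \mathrm{MA}=\theta(1-r)^4+(1-\theta)(1-g)^4.
\]
The fixed ranking has $\RE=\VE=1-\mathrm{MA}=v$. For $v<1$ the solution is $(\theta,r,g)=(v,1,0)$, so the adjusted accuracy $\theta r$ counts all of this blind score as knowledge.

A valid correction subtracts the chance level. If a model follows one blind rule outside a set of items of mass $\theta$, then $\theta\ge\RE-\Blind(\D)$. For four options, redrawing the distractors in each view can bring $\Blind(\D)$ toward $1/13$ when $\delta$ is small. No design brings it lower.

\subsection{Case Study 2: Positions and Directions}
Suppose that an object lies in one of the four corner cells of a grid, and that the options are those four cells. No blind guesser scores above $1/256$, and by Theorem~\ref{thm:conflict} no other four-option design has this property. However, a guesser that picks a corner of the scene at random and follows it through the rotations scores $1/4$ without finding the object. On such a task, an RE between $1/256$ and $1/4$ can be explained by orientation tracking alone.

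\subsection{Case Study 3: Undirected Axes}
The axis of a road is an angle modulo $180^\circ$, so an orbit is a perpendicular pair and $d=2$. With three options, the split-orbit design shows a perpendicular pair and one unrelated angle. The correct answer lies in the pair in $4,3,2,1$ or $0$ views, with probabilities in the ratio $16:8:4:2:1$. As $\delta\to0$ the chance level tends to the optimum $1/31$. If the distractors are instead drawn without regard to orbits and almost never include the perpendicular, a ranking of the orbits scores about $1/9$ or more.

\section{Discussion}

\paragraph{The Role of Coins}
Our guessers may randomize independently in each view, as in the $k^{-m}$ baseline and in the reliability model of TDBench. At temperature zero, the coins stand for variation caused by option order or irrelevant pixels. The assumption matters for blind guessers when $d\ge2$: a deterministic rule that sees only the menu scores zero if one menu appears with two different correct answers. The lower bounds for $d=1$ and for oriented guessers use deterministic rules.

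\paragraph{Limitations}
(1) When $k>2d$ and $d\nmid k$, we do not determine $c$ exactly. For $m=4$, $k=5$ and $d=2$, for example, \eqref{eq:general} places it between $1/93$ and $1/80$. (2) The lower bounds apply to small vocabularies as well, but the designs that draw outside distractors approach their bounds only as $\delta\to0$. A skewed answer distribution can force a higher chance level. (3) The theorems describe what guessing can achieve. We ran no models and do not claim that any existing VLM uses these strategies.

\section{Conclusion}
The chance level of RE depends on how the answer moves under rotation and on how the options are chosen. We determined its optimum for every format with at most four options, and for infinitely many others, given enough candidate answers. With four rotations and four options, the value $1/256$ requires the options to be the four distinct rotations of the answer. No choice of four options holds a guesser that tracks orientation below $1/13$.

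\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Lower Bounds for Blind Guessers}\label{app:lower}

\subsection{Problem formulation}
Uniform guessing passes every item with probability $k^{-m}$, which is the required bound for $k\le d$. Now let $k=qd+s\ge d$, and put $\rho=s/d=\tau^q$. The seed $U=(U_B)$ assigns independent uniform priorities in $(0,1)$ to the orbits $B$. We construct blind guessers $f_U$ such that every item satisfies
\begin{equation}\label{eq:goal}
\E_U\prod_{\phi}f_U(\phi y\mid M_\phi)\ge\frac{1-\tau^L}{d^mL\,(1-\tau^{L+m})}.
\end{equation}
Averaging over $\D$ shows that $\Blind(\D)$ obeys the same bound.

\subsection{Reduction to whole orbits and one partial orbit}
Fix a menu $M$. For each orbit $B$ that meets $M$, let $w_B=|M\cap B|/d$. The vector $w$ lies in the polytope of vectors with entries in $[0,1]$ and sum $q+\rho$. A vertex of this polytope has at most one entry in $(0,1)$, because two such entries could be moved in opposite directions. Every vertex thus has $q$ entries equal to $1$, one entry equal to $\rho$ if $\rho>0$, and zeros elsewhere. Writing $w$ as a convex combination of vertices gives a random vertex $W$ with $\E W=w$.

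On the menu $M$, the guesser $f_U$ draws $W$ with its private coins, independently of $U$. The orbits then bid as follows.
\begin{itemize}[leftmargin=*]
\item An orbit with $W_B=1$ bids $U_B$.
\item If $\rho>0$, the orbit with $W_B=\rho$ bids $\tau^{i+1}$, where $i\ge0$ is the integer with $\tau^{i+1}<U_B\le\tau^i$.
\item An orbit with $W_B=0$ does not bid.
\end{itemize}
The highest bidder $B$ wins, with ties broken in a fixed order. The guesser outputs a uniform element of $M\cap B$.

If $\rho>0$, define $\lambda(u)=\tau^iu^{q-1}$ for $\tau^{i+1}<u\le\tau^i$. If $\rho=0$, define $\lambda(u)=u^{q-1}$.

\begin{lemma}[One view]\label{lem:one}
For every menu $M$, every $z\in M$ with orbit $A$, and every $u\in(0,1)$,
\[
\E\bigl[f_U(z\mid M)\bigm|U_A=u\bigr]\ge\lambda(u)/d .
\]
\end{lemma}
\begin{proof}
Condition also on $W$. We claim that $A$ wins with probability at least $W_A\lambda(u)$. This is trivial if $W_A=0$. If $\rho=0$ and $W_A=1$, the probability is $u^{q-1}=\lambda(u)$.

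Let $\rho>0$ and $\tau^{i+1}<u\le\tau^i$. If $W_A=1$, then $A$ beats the other $q-1$ unrounded bids with probability $u^{q-1}$. It beats the rounded bid whenever that orbit has priority at most $\tau^i$. So it wins with probability at least $\tau^iu^{q-1}=\lambda(u)$. If $W_A=\rho$, then $A$ wins with probability
\[
\tau^{(i+1)q}=\rho\,\tau^{iq}\ge\rho\,\tau^iu^{q-1}=\rho\lambda(u).
\]
This proves the claim. Averaging over $W$, the orbit $A$ wins with probability at least $|M\cap A|\lambda(u)/d$. It then outputs $z$ with probability $1/|M\cap A|$.
\end{proof}

\subsection{Combining the views}
We use the inequality of \citet{harris1960}: if $F$ and $F'$ are bounded, coordinatewise nonincreasing functions of finitely many independent real random variables, then $\E[FF']\ge\E F\cdot\E F'$. By induction, it extends to finite products of nonnegative such functions.

Fix an item, let $A=\Phi y$, and condition on $U_A=u$. Every correct answer $\phi y$ lies in $A$, and every bid is nondecreasing in the bidder's priority. Hence each $f_U(\phi y\mid M_\phi)$ is nonincreasing in the priorities of the other orbits. Harris's inequality and Lemma~\ref{lem:one} give
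\[
\E_U\prod_\phi f_U(\phi y\mid M_\phi)\ge d^{-m}\int_0^1\lambda(u)^m\,du .
\]
If $\rho=0$, then $\tau=0$ and the integral is $1/L$. Otherwise it equals
\[
\sum_{i\ge0}\tau^{im}\,\frac{\tau^{iL}-\tau^{(i+1)L}}{L}=\frac{1-\tau^L}{L(1-\tau^{L+m})}.
\]
This proves \eqref{eq:goal}.

\section{Upper Bounds for the Three Designs}\label{app:upper}

\subsection{Two inequalities}
As $\phi$ ranges over $\Phi$, the answer $\phi y$ visits each point of $A=\Phi y$ equally often. The AM--GM inequality therefore gives, for every $p:A\to[0,\infty)$,
\begin{equation}\label{eq:amgm}
\prod_\phi p(\phi y)\le\Bigl(\frac1d\sum_{z\in A}p(z)\Bigr)^m .
\end{equation}
The second inequality is the consequence of the Matthews--Border condition mentioned in Section~2.3. We give a direct proof.

\begin{lemma}[Symmetric selection]\label{lem:select}
Let $X_1,\dots,X_n$ be i.i.d.\ on a finite set. Suppose that a randomized rule selects at most one index and treats the indices symmetrically. Let $x(X_1)$ be the conditional probability, given $X_1$, that it selects index $1$. Then
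\[
\E\,x(X_1)\le\frac1n,\qquad \E\,x(X_1)^m\le\frac1{m(n-1)+1}.
\]
\end{lemma}
\begin{proof}
The first bound follows from symmetry. For the second, let $Q$ be the quantile function of $x(X_1)$ and let $\mu=\E\,x(X_1)^m=\int_0^1Q^m$. Then
\[
n\mu=\E\sum_{i}\mathbf 1\{i\text{ is selected}\}\,x(X_i)^{m-1}\le\E\max_i x(X_i)^{m-1}=n\int_0^1Q(u)^{m-1}u^{n-1}\,du .
\]
By H\"older's inequality, the last integral is at most $\mu^{(m-1)/m}(m(n-1)+1)^{-1/m}$. Rearranging gives the claim.
\end{proof}

For the rest of this appendix, fix a blind guesser $f$. Call a view \emph{clean} if it has no collision and is answered correctly. Then $\RE(f)$ is at most the probability that all views are clean plus the probability of a collision.

\subsection{The single-orbit design}
Here there are no collisions. Let $p(z)$ be the success probability in a view with correct answer $z\in A$. Then
\[
\sum_{z\in A}p(z)=\binom{d-1}{k-1}^{-1}\sum_{M\subseteq A,\ |M|=k}\ \sum_{z\in M}f(z\mid M)=\binom dk\Big/\binom{d-1}{k-1}=\frac dk .
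\]
The views are independent given $y$, so \eqref{eq:amgm} gives $\RE(f)\le k^{-m}$.

\subsection{The whole-orbit design}
Define a selection rule on $q$ independent orbits with law $\pi$. If they are distinct, run $f$ on their union together with the fillers, and select the orbit that contains the output. Select nothing if the output is a filler or if the orbits are not distinct. The rule is symmetric. Let $x$ be as in Lemma~\ref{lem:select}.

If $p(z)$ is the probability that a view with correct answer $z$ is clean, then $\sum_{z\in A}p(z)=x(A)$. By conditional independence, \eqref{eq:amgm} and Lemma~\ref{lem:select},
\[
\RE(f)\le d^{-m}\,\E\,x(A)^m+m\binom q2\delta\le\frac1{d^mL}+m\binom q2\delta .
\]

\subsection{The split-orbit design}

\begin{lemma}[Tournament inequality]\label{lem:tour}
Let $w$ map ordered pairs of orbits to $[0,1]$, and put
\[
x(A)=\sum_B\pi(B)\,w(A,B),\qquad \tilde x(A)=\sum_B\pi(B)\bigl(1-w(B,A)\bigr).
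\]
Then $\E_{A\sim\pi}\sum_{a=0}^m x(A)^a\,\tilde x(A)^{m-a}\le1$.
\end{lemma}
\begin{proof}
Give players $0,\dots,m$ independent orbits $A_0,\dots,A_m\sim\pi$. For each pair $i<j$, independently given the orbits, let $i$ beat $j$ with probability $w(A_i,A_j)$, and let $j$ beat $i$ otherwise. Given $A_i$, the games of player $i$ are independent, and $i$ wins all of them with probability $x(A_i)^{m-i}\tilde x(A_i)^i$. At most one player wins every game, so the expectations of these probabilities sum to at most $1$.
\end{proof}

For distinct orbits $A$ and $B$, let $w(A,B)$ be the probability that $f$ answers in $A$ when shown all of $A$ and a uniform $s$-subset of $B$. Put $w(A,A)=0$.

Let $p_1(z)$ be the probability that a view in $T$ with correct answer $z$ is clean. Define $p_0(z)$ in the same way for a view outside $T$. Then
\begin{equation}\label{eq:means}
\frac1d\sum_{z\in A}d\,p_1(z)=x(A),\qquad
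\frac1d\sum_{z\in A}s\,p_0(z)=\sum_{B\ne A}\pi(B)\bigl(1-w(B,A)\bigr)\le\tilde x(A).
\end{equation}
For the second identity, note that drawing a uniform $z\in A$ and then a uniform $s$-set $S\subset A$ containing it is the same as drawing a uniform $S$ and then a uniform $z\in S$.

By the beta integral, any particular set $T$ of $a$ views has probability
\[
\frac{d^as^{m-a}}{H\binom ma}=\frac{m+1}{H}\int_0^1(td)^a\bigl((1-t)s\bigr)^{m-a}\,dt .
\]
The views are independent given $y$ and $T$. Summing over $T$, and then applying \eqref{eq:amgm} and \eqref{eq:means} for each $t$, we obtain
\begin{align*}
\Pr(\text{all views are clean}\mid y)
&=\frac{m+1}H\int_0^1\prod_\phi\bigl(t\,d\,p_1(\phi y)+(1-t)\,s\,p_0(\phi y)\bigr)\,dt\\
&\le\frac{m+1}H\int_0^1\bigl(t\,x(A)+(1-t)\,\tilde x(A)\bigr)^m\,dt
=\frac1H\sum_{a=0}^mx(A)^a\,\tilde x(A)^{m-a}.
\end{align*}
Lemma~\ref{lem:tour} now gives $\RE(f)\le1/H+m\delta$.

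\subsection{Proof of Theorem~\ref{thm:blind}}
Each collision term above is at most $mk^2\delta$, and $\delta=1/N$ when $\pi$ is uniform on $N$ orbits. Let $N\to\infty$. Uniform guessing and the single-orbit design settle the case $k\le d$. Inequality~\eqref{eq:goal} and the whole-orbit design give \eqref{eq:general}.

If $d\mid k$, then $\tau=0$ and the two sides of \eqref{eq:general} agree. This gives the third case of \eqref{eq:exact} and both endpoints of the second. If $d<k<2d$, then $L=1$ and $\tau=s/d$. The lower bound becomes
\[
\frac{1-\tau}{d^m(1-\tau^{m+1})}=\frac1{d^m(1+\tau+\dots+\tau^m)}=\frac1H,
\]
which the split-orbit design matches. \hfill$\square$

\section{Oriented Guessers and the Trade-off}\label{app:orient}

\subsection{Undoing the rotation}
Give the answers independent uniform priorities. In view $\phi$, choose the option $z$ for which $\phi^{-1}z$ has the highest priority. This passes an item exactly when $y$ has the highest priority in $V=\bigcup_\phi\phi^{-1}M_\phi$. Each set in the union contains $y$, so
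\begin{equation}\label{eq:minhash}
\Orient(\D)\ge\E_\D\frac1{|V|}\ge\frac1{m(k-1)+1}.
\end{equation}
If the guesser is told $\phi\psi$ in place of $\phi$, for an unknown $\psi$ fixed within the item, the same argument applies to $\psi^{-1}y$ and $\psi^{-1}V$.

\subsection{Independent distractors}
Let $y$ be uniform on a union $\Omega_N$ of $N$ orbits. A \emph{fresh menu} consists of the correct answer and $k-1$ independent uniform elements of $\Omega_N$. A collision now means a repeated element, and it is repaired as before. It has probability at most $\binom k2/(Nd)$.

Fix an oriented guesser. Let $p_\phi(z)$ be the probability that view $\phi$ is clean when it has a fresh menu with correct answer $z$. Since $\phi y$ is uniform on $\Omega_N$, Lemma~\ref{lem:select} with $n=k$ gives
\begin{equation}\label{eq:fresh}
\E\,p_\phi(\phi y)\le\frac1k,\qquad \E\,p_\phi(\phi y)^m\le\frac1{m(k-1)+1}.
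\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:orient}]
The lower bound is \eqref{eq:minhash}. For the upper bound, use an independent fresh menu in every view. By AM--GM, all views are clean with probability
\[
\E\prod_\phi p_\phi(\phi y)\le\frac1m\sum_\phi\E\,p_\phi(\phi y)^m\le\frac1{m(k-1)+1}.
\]
The collision probability vanishes as $N\to\infty$.
\end{proof}

\subsection{Uniqueness of the optimal design when $k=d$}
From now on $k=d$. Call a menu \emph{pure} if it is an orbit and \emph{mixed} otherwise. A menu of an item is pure exactly when it equals $A=\Phi y$.

\begin{lemma}[Mixed menus can be exploited]\label{lem:mixed}
$\Blind(\D)\ge k^{-m}+\kappa\alpha^2$ for some $\kappa=\kappa(m,k)>0$.
\end{lemma}
\begin{proof}
The seed consists of independent uniform signs $\xi_z$ for the answers and $\zeta_B$ for the orbits. For $z\in M$, put
\[
X(z,M)=\xi_z-\frac1k\sum_{z'\in M}\xi_{z'},\qquad Z(z,M)=\zeta_{\Phi z}-\frac1k\sum_{z'\in M}\zeta_{\Phi z'}.
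\]
Both have mean zero, sum to zero over $z\in M$, and have absolute value at most $2$. Also $Z=0$ on pure menus. For $0<\eta\le1/(2k)$ and $0\le\varepsilon\le\eta^2$, define
\[
f(z\mid M)=\frac{1+b(z,M)}k,\qquad
b(z,M)=\begin{cases}\varepsilon X(z,M)&\text{if $M$ is pure},\\ \eta Z(z,M)-\eta^2X(z,M)&\text{if $M$ is mixed}.\end{cases}
\]
Since $|b|\le1$, this is a blind guesser. Fix an item, write $b_\phi=b(\phi y,M_\phi)$, and let
\[
R=\E\prod_\phi(1+b_\phi)-1,
\]
where the expectation is over the signs. Each $b_\phi$ has mean zero. All implied constants below depend only on $m$ and $k$.

\emph{No mixed menu.} The linear terms have mean zero, so $R=O(\varepsilon^2)$.

\emph{Exactly one mixed menu.} Let it be $M=M_\psi$, with correct answer $z=\psi y$. Since $\sum_{\phi}X(\phi y,A)=0$, we have
\[
\prod_{\phi\ne\psi}(1+b_\phi)=1-\varepsilon X(z,A)+O(\varepsilon^2).
\]
The families $\xi$ and $\zeta$ are independent, and
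\[
\E\bigl[X(z,A)X(z,M)\bigr]=1-\frac2k+\frac{|M\cap A|}{k^2}\ge\Bigl(1-\frac1k\Bigr)^2\ge\frac14 .
\]
Hence $R\ge\varepsilon\eta^2/4-O(\varepsilon^2)$.

\emph{At least two mixed menus.} Write $Z_\phi=Z(\phi y,M_\phi)$. In every view $b_\phi=\eta Z_\phi+O(\eta^2)$, and the linear terms again have mean zero. Summing over unordered pairs of distinct views,
\[
R=\eta^2\sum_{\{\phi,\psi\}}\E[Z_\phi Z_\psi]+O(\eta^3).
\]
Now $Z_\phi=\frac1k\sum_{z'\in M_\phi\setminus A}(\zeta_A-\zeta_{\Phi z'})$, and $\E[(\zeta_A-\zeta_B)(\zeta_A-\zeta_{B'})]\ge1$ for $B,B'\ne A$. So every $\E[Z_\phi Z_\psi]$ is nonnegative, and it is at least $1/k^2$ when both menus are mixed. Fix $\eta=\eta(m,k)\le 1/(2k)$ small enough that $R\ge\eta^2/(2k^2)$ for all such items and all $\varepsilon\le\eta^2$. Since $\varepsilon\le1/(4k^2)$, this implies $R\ge\varepsilon\eta^2/4$.

Averaging the three cases over $\D$ gives
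\[
k^m\,\Blind(\D)\ge1+\alpha\varepsilon\eta^2/4-K\varepsilon^2
\]
for some $K=K(m,k)\ge1$. The choice $\varepsilon=\alpha\eta^2/(8K)$ proves the lemma with $\kappa=\eta^4/(64Kk^m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conflict}}
The first inequality is Lemma~\ref{lem:mixed}. On an item with only pure menus we have $V=\Phi y$, so \eqref{eq:minhash} gives the second. If $\alpha=0$, the benchmark is the single-orbit design and $\Blind(\D)=k^{-m}$. The two inequalities together give
\[
\Psi(t)\ge\frac1k\bigl(1-\sqrt{t/\kappa}\bigr).
\]

For the reverse bound, fix $\beta\in[0,1]$ and let $y$ be uniform on $\Omega_N$. Each view independently uses a fresh menu with probability $\beta$ and the menu $A=\Phi y$ otherwise. Call this benchmark $\D_{\beta,N}$. Below, $o(1)$ is the collision probability. It tends to zero as $N\to\infty$ and is zero when $\beta=0$.

For a blind guesser, $p_\phi=p$ does not depend on $\phi$. Let $\bar p(A)\in[0,1]$ be its mean over $A$. By \eqref{eq:fresh}, $\E\,\bar p(A)\le1/k$. The mean of $f(z\mid A)$ over $z\in A$ is $1/k$. Applying \eqref{eq:amgm} and expanding, the term linear in $\beta$ is nonpositive, so
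\[
\RE(f)\le\E\Bigl(\frac1k+\beta\Bigl(\bar p(A)-\frac1k\Bigr)\Bigr)^m+o(1)\le k^{-m}+2^m\beta^2+o(1).
\]

For an oriented guesser, given $y$, view $\phi$ is clean with probability $\beta p_\phi(\phi y)+(1-\beta)f_\phi(\phi y\mid A)$. Bound the product over views by the mean of the $m$-th powers, and use the convexity of $u\mapsto u^m$. Since $\E f_\phi(\phi y\mid A)^m\le\E f_\phi(\phi y\mid A)=1/k$, inequality~\eqref{eq:fresh} gives
\[
\Orient(\D_{\beta,N})\le\frac1k-\beta\Bigl(\frac1k-\frac1{m(k-1)+1}\Bigr)+o(1).
\]
The coefficient in parentheses is positive because $m,k\ge2$. Taking $\beta=0$ gives $\Psi(0)=1/k$. For $0<t\le1$, take $\beta=\sqrt{t/2^{m+1}}$. Then $\Blind(\D_{\beta,N})\le k^{-m}+t$ for large $N$, and letting $N\to\infty$ gives
\[
\Psi(t)\le\frac1k-\Bigl(\frac1k-\frac1{m(k-1)+1}\Bigr)\sqrt{\frac{t}{2^{m+1}}}. \tag*{$\square$}
\]

\end{document}
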